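# Long-Term Coverage Forces Mirror Descent in Memoryless Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermittent mirror online conformal prediction (IM-OCP) stores a single threshold and updates it by importance-weighted mirror descent. Its mirror map encodes a prior, and it attains long-term coverage. We ask which other single-threshold updates have this guarantee. We consider continuous, time-invariant updates that take moderate steps, may use the full score, and move only when feedback arrives. The data may react to past predictions. If the feedback probability ranges over an interval, every such update with long-term coverage is IM-OCP for some mirror map. Coverage alone therefore forces inverse-probability weighting, restricts the update to one bit of feedback, and implies a $1/T$ rate. The same holds for smooth updates under full feedback exactly when the target miscoverage rate is irrational. We also prove stability: away from the ends of the score range, an update with coverage bias $\Delta$ obeys a mirror recursion up to an error $\mathcal O(\Delta)$.

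## I. Introduction

Predictors deployed in robots and wireless devices often have to be calibrated at runtime, with little memory and only occasional labels. *Online conformal prediction* does this by adjusting a threshold that sets the size of the prediction set. *Adaptive conformal inference* (ACI) raises the threshold after a miss and lowers it after a hit, and attains the target coverage on every data sequence [1], [2]. Importance weighting extends this guarantee to intermittent feedback [3].

Wang, Zecchin, and Simeone [4] showed that the same steps can be taken in a coordinate system shaped by a prior. Their scheme, IM-OCP, still stores only the threshold. Other ways to add information at no cost in memory come readily to mind. One could let the step size depend on the threshold, or react to the size of an error, as in [5]. Is the mirror map one option among many, or the only one that preserves coverage?

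As Table I shows, existing results give *sufficient* conditions. They cover mirror descent [6], follow-the-regularized-leader [7], algorithms with small linearized regret [8], and doubly robust updates [9]. Known converses address other questions. Reference [10] determines the statistical cost of coverage. Reference [11] fixes the algorithm and characterizes the deviations against which it has no regret. To our knowledge, no earlier work derives the form of an update from its coverage. Our contributions are as follows.

- *Rigidity:* Within a broad class of memoryless rules, long-term coverage is equivalent to being IM-OCP, and the rule determines its mirror map (Theorem 2).
- *Stability:* A rule with small coverage bias approximately obeys a mirror recursion, with an error linear in the bias (Theorem 1).
- *Exceptions:* When the importance-weighted gradients lie on a lattice, other valid rules exist (Proposition 1). In the interior of the score range, their accumulated departure from a mirror recursion never exceeds one lattice spacing (Theorem 1).

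**Table I. Comparison with the state of the art**

| Result | Updates considered | Intermittent feedback | Condition for coverage |
|---|---|---|---|
| [1], [2] | gradient and integral control | no | sufficient |
| [6]–[8] | mirror descent and other no-regret methods | no | sufficient |
| [3], [9] | weighted gradient steps | yes | sufficient |
| [4] | weighted mirror descent | yes | sufficient |
| this work | all memoryless rules of Sec. II-C | yes | necessary and sufficient (Theorem 2) |

The closest mathematical precedent is Hölder's theorem, by which a group of homeomorphisms acting freely on the line is semiconjugate to a group of translations [12]. It does not apply here, because our maps need not be monotone or invertible and are available only on part of the line. We borrow the construction of a potential from an inequality on cycles, familiar from shortest paths and cyclic monotonicity [13]. The idea of an adversary that repeats a profitable loop also appears in [11].

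## II. Background

### A. Online Calibration with Intermittent Feedback

Fix a target miscoverage rate $\alpha\in(0,1)$. At round $t$, the prediction set contains the labels whose score is at most a threshold $r_t$. The true label has score $r_t^*\in[0,B]$, and the miscoverage error is $E_t=\mathbb 1\{r_t^*>r_t\}$. The round is a *miss* if $E_t=1$ and a *hit* otherwise.

Feedback arrives when $\mathrm{obs}_t=1$. Given the past, this happens with a known probability $p_t$ from a nonempty set $\mathcal P\subseteq[p_{\min},1]$, where $p_{\min}>0$. An *environment* chooses $(r_t^*,p_t)$ as a function of $\mathrm{obs}_1,\dots,\mathrm{obs}_{t-1}$. This lets the data react to past predictions, as when a user moves in response to a localization system. Under full feedback, $\mathcal P=\{1\}$, an environment is simply a fixed score sequence.

Following [4], we measure coverage by
$$\overline{\mathrm{MisCov}}(T)=\Big|\,\mathbb E\Big[\frac1T\sum_{t=1}^TE_t\Big]-\alpha\Big|.$$

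### B. Intermittent Mirror Online Conformal Prediction

With a constant step size $\eta$, IM-OCP sets
$$\Phi(r_{t+1})=\Phi(r_t)+\eta\,(E_t-\alpha)\frac{\mathrm{obs}_t}{p_t}.\tag{1}$$
The mirror map in [4] is $\Phi(r)=\mathrm{CDF}_P(r)-(1-\alpha)+\sigma r$, for a prior $P$ and a constant $\sigma>0$. We use the name IM-OCP for (1) with any continuous, strictly increasing $\Phi$.

### C. Memoryless Rules

For $e\in\{0,1\}$, define the convex set
$$A_e=\{(r,s)\in\mathbb R\times[0,B]:\mathbb 1\{s>r\}=e\}.$$
A *memoryless rule* is a family of maps $F_p:\mathbb R\times[0,B]\to\mathbb R$, indexed by $p\in\mathcal P$ and applied as
$$r_{t+1}=\begin{cases}F_{p_t}(r_t,r_t^*),&\mathrm{obs}_t=1,\\ r_t,&\mathrm{obs}_t=0.\end{cases}$$
We require two properties, for some constant $h<B/8$.

- **(R1)** The restrictions of $F_p$ to $A_0$ and to $A_1$ are continuous.
- **(R2)** A miss raises the threshold and a hit lowers it, by at most $h$. That is, $0<(2e-1)(F_p(r,s)-r)\le h$ on $A_e$.

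We assume neither monotonicity in $r$ nor any regularity in $p$. The *bias* of a rule is
$$\Delta=\sup\ \limsup_{T\to\infty}\overline{\mathrm{MisCov}}(T),$$
where the supremum is over all $r_1\in[0,B]$ and all environments. The rule is *valid* if $\Delta=0$. Validity prescribes no rate of convergence.

## III. Rigidity of Memoryless Calibration

We first build a candidate mirror map from an arbitrary rule, and then state what coverage implies about it. Proofs are in the Appendix.

### A. Recovering the Mirror Map

*1) Paths:* A *step* of *type* $(p,e)$ takes $x$ to $F_p(x,s)$, where $(x,s)\in A_e$. Its *weight* is $(e-\alpha)/p$ and its *duration* is $1/p$. A *path* is a sequence of consecutive steps, and a *list* is a finite multiset of types.

For a list or a finite path, we write $S$ for the total weight and $L$ for the total duration. Its *cost* is
$$c=S+\Delta L.$$
Every miss has positive cost.

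*2) Walks:* Put $K_j=(jh,B-jh)$ for $j=1,2,3$. A *walk* is a finite sequence of points of $K_1$ in which each point $x$ is joined to its successor $y$ by one of two moves:

- a *free move*, which has cost zero and requires $y\le x$;
- a *move of type* $(p,e)$, which has the cost of that type and requires $y\le F_p(x,s)$ for some $s$ with $(x,s)\in A_e$.

A walk may thus lower the threshold at no charge. Since $F_p$ need not be monotone, this could conceivably create closed walks of negative cost. The next lemma rules this out.

**Lemma 1.** *Every memoryless rule has the following properties.*

*(a) For an infinite path starting in $[0,B]$, the totals over the first $n$ steps satisfy $\liminf_n S_n/L_n\le\Delta$ and $\limsup_n S_n/L_n\ge-\Delta$.*

*(b) Every closed walk has nonnegative cost.*

*(c) Every path in $K_1$ that ends at or below its starting point has $S\le\Delta L$.*

*3) The candidate map:* For $y\in K_1$, define
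$$M(y)=\inf\{\text{cost of a walk from }B/2\text{ to }y\}.\tag{2}$$

### B. Theoretical Guarantees

Let $g$ be the largest positive number such that every weight $(e-\alpha)/p$ lies in $g\mathbb Z$. Set $g=0$ if there is no such number.

**Theorem 1.** *For every memoryless rule, the function $M$ in (2) is finite and nondecreasing, and the following hold.*

*(a) If the rule is valid, then whenever $r_t\in K_2$ and $r_{t+1},\dots,r_{t'}\in K_1$,*
$$-g\le M(r_{t'})-M(r_t)-\sum_{i=t}^{t'-1}(E_i-\alpha)\frac{\mathrm{obs}_i}{p_i}\le0.\tag{3}$$

*(b) If $[1/2,1]\subseteq\mathcal P$ and $\Delta<1-\alpha$, then for all $p\in\mathcal P$ and $(r,s)\in A_e$ with $r\in K_2$,*
$$\big|\,p\,[M(F_p(r,s))-M(r)]-(e-\alpha)\big|\le\frac{4\Delta}{\min\{\alpha+\Delta,\ 1-\alpha-\Delta\}}.\tag{4}$$

The error in (3) does not grow with $t'-t$, and the constant in (4) does not depend on $h$, $B$, or $p_{\min}$. Theorem 1 still allows $M$ to have jumps or flat pieces, and it says nothing near $0$ and $B$. Our main result removes these limitations.

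**Theorem 2.** *Consider a memoryless rule, and assume one of the following:*

*(i) $\mathcal P$ is uncountable, for example a nondegenerate interval;*

*(ii) there are $p,q\in\mathcal P$ such that $(1-\alpha)q/(\alpha p)$ is irrational, and $F_p(\cdot,B)$ and $F_q(\cdot,0)$ are $C^2$ with positive derivative on $(0,B)$.*

*Then the following statements are equivalent.*

*(a) The rule is valid.*

*(b) There are a compact interval $I\supseteq[0,B]$, which no step leaves, and a continuous, strictly increasing $M:I\to\mathbb R$ such that*
$$F_p(r,s)=M^{-1}\Big(M(r)+\frac{\mathbb 1\{s>r\}-\alpha}{p}\Big)\tag{5}$$
*for all $r\in I$, $s\in[0,B]$, and $p\in\mathcal P$.*

*(c) There is a constant $A$ such that $\overline{\mathrm{MisCov}}(T)\le A/T$ for all $T$, all $r_1\in[0,B]$, and all environments.*

*The function $M$ in (b) is unique on $[0,B]$ up to an additive constant.*

Every valid rule therefore has an implicit step size and an implicit prior,
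$$\eta=\frac1{M(B)-M(0)},\qquad \mathrm{CDF}_P(r)=\eta\,[M(r)-M(0)],\quad r\in[0,B],$$
and it is IM-OCP with $\Phi=\eta M$. The prior is atomless with full support, although we do not claim that it has a density. On $[0,B]$, the term $\sigma r$ in [4] amounts to mixing the prior with the uniform distribution and rescaling $\eta$.

Case (ii) includes full feedback with irrational $\alpha$. In that case, validity is the usual deterministic coverage condition for fixed sequences.

**Corollary 1.** *Let $\mathcal P$ be a nondegenerate interval, and consider a valid memoryless rule.*

*(a) At every threshold in $[0,B]$, the update depends on the score only through $E_t$.*

*(b) If $F_p(r,s)=r+\gamma(r)(e-\alpha)/p$ on $A_e$, with $\gamma$ continuous and positive, then $\gamma$ is constant on $[0,B]$.*

*(c) If $F_p(r,s)=N(\Phi(r)+\eta(e-\alpha)/p)$ on $A_e$, with $\Phi$ continuous, then $\Phi(N(z))=z$ at every $z$ at which the rule evaluates $N$ when started in $[0,B]$.*

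## IV. Examples

### A. Variants of IM-OCP That Lose Coverage

In the setting of Corollary 1, part (a) shows that a valid memoryless rule gains nothing from score feedback over miscoverage feedback. Any correction based on the size of the error creates a persistent bias in some environment.

Part (b) concerns the first-order approximation of (1), in which $\gamma=\eta/\Phi'$. For any $\eta>0$, however small, this update is invalid unless $\Phi$ is affine on $[0,B]$.

Part (c) concerns implementation. Reference [4] suggests replacing $\Phi^{-1}$ by an approximation $N$ fitted offline. If $\Phi(r_t)$ is recomputed from the stored threshold, any error of $N$ at a reachable argument makes the bias positive. The remedy is to store the dual variable $z_t$, update it additively, and output $r_t=N(z_t)$. The saturation argument of [2] then applies, provided that $N(z)<0$ for all sufficiently negative $z$ and $N(z)\ge B$ for all sufficiently large $z$.

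### B. Valid Rules That Are Not Mirror Descent

Some arithmetic hypothesis is needed in Theorem 2.

**Proposition 1.** *Suppose that $g>0$ and $0<\eta\le hp_{\min}/2$. The rule given on $A_e$ by*
$$F_p(r,s)=r+\eta\,\frac{e-\alpha}{p}+\frac{\eta g}{4\pi}\,\frac sB\,\sin\frac{2\pi r}{\eta g}\tag{6}$$
*is memoryless. It satisfies statement (c) of Theorem 2, but not statement (b).*

Rule (6) is modeled on phase locking for circle maps [14]. It is analytic on each $A_e$, with positive derivative in $r$. Under full feedback, $g>0$ exactly when $\alpha$ is rational. Hence, for smooth increasing rules with full feedback, *coverage forces mirror descent if and only if $\alpha$ is irrational*.

Theorem 1 limits how far such exceptions can go. The experiment in [4] uses $\alpha=0.1$ and $\mathcal P=\{0.1,0.3,0.5\}$, so $g=1/15$. Every valid memoryless rule for these parameters satisfies (3) with a total error of at most one third of the smallest single update.

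## V. Conclusion

We have shown that IM-OCP exhausts the valid memoryless rules when the feedback probability ranges over an interval. The design of such a rule thus reduces to the choice of its mirror map.

Under intermittent feedback, the proof uses environments that react to the past. Whether coverage on fixed sequences already forces the same conclusion remains open. Also open are rules with steps of size $B/8$ or more, and rules that move without feedback, such as doubly robust updates [9]. Rules with a clock or other additional state are outside the classification.

## Appendix

### A. Proof of Lemma 1

*Part (a).* Consider the environment that repeats the score and probability of the $k$th step until feedback arrives, and then moves to step $k+1$. The waiting times $N_k$ are independent and geometric, with means $1/p_k$ and uniformly bounded variances. By the strong law of large numbers, almost surely,
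$$\sum_{k\le n}N_k=L_n+o(n),\qquad\sum_{k\le n}N_k(e_k-\alpha)=S_n+o(n),\qquad N_n=o(n).$$
Let $n(T)$ be the number of steps completed by round $T$. Since $L_n\ge n$ and $|S_n|\le L_n$,
$$\frac1T\sum_{t\le T}(E_t-\alpha)-\frac{S_{n(T)}}{L_{n(T)}}\to0\quad\text{almost surely.}$$
If either inequality in (a) failed, Fatou's lemma would contradict the definition of $\Delta$.

*Part (b).* Suppose that a closed walk $x_0,\dots,x_k=x_0$ has cost $-\delta<0$. Put $m=\min_ix_i-h>0$. If move $i$ has type $(p,e)$ and score $s$, let $\Gamma_i$ be the segment from $(x_i,s)$ to $(m,eB)$. By convexity, $\Gamma_i$ is a compact subset of $A_e$.

We claim that each $y\in[m,x_{i+1}]$ can be reached from some $x\in[m,x_i]$ by a path costing no more than move $i$. This path is either empty or a single step whose threshold and score lie on $\Gamma_i$.

- If move $i$ is free, take $x=y$.
- If it is a miss and $y\le x_i$, again take $x=y$. Omitting a miss lowers the cost.
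- If it is a miss and $y>x_i$, then $F_p(m,B)\le m+h\le x_i<y\le F_p(x_i,s)$.
- If it is a hit, then $F_p(m,0)<m\le y\le F_p(x_i,s)$.

In the last two cases, the intermediate value theorem gives a point of $\Gamma_i$ that $F_p$ maps to $y$. This proves the claim.

Apply the claim backward, $n$ times around the walk. The result is a path in $[m,\max_ix_i]$ with at most $nk$ steps and cost at most $-n\delta$. Add a surcharge of $\delta/(2k)$ to each step, so that the total is at most $-n\delta/2$.

Now delete a prefix, possibly empty, on which the running total is largest. All running totals of the remaining path are nonpositive, and its final total is at most $-n\delta/2$. Step costs are bounded, so the length of this path tends to infinity with $n$.

The segments $\Gamma_i$ are compact and finite in number, and the update is continuous on each. A diagonal argument therefore gives an infinite path in $[0,B]$ with
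$$S_n+\Delta L_n\le-\frac{n\delta}{2k}\quad\text{for all }n.$$
Since $L_n\le n/p_{\min}$, this contradicts (a).

*Part (c).* Reverse the inequalities in the definition of a walk, and use the cost $\Delta L-S$, which is positive for hits. The proof of (b) applies with $m=\max_ix_i+h<B$, with the intervals $[x_i,m]$, and with hits and misses exchanged. Thus closed reversed walks have $\Delta L-S\ge0$. A path that ends at or below its start, followed by a free upward move, is such a walk. ∎

### B. Proof of Theorem 1

Any $x,y\in K_1$ are joined by a walk. If $y\le x$, use a free move. Otherwise, iterate $F_p(\cdot,B)$, whose increments have a positive lower bound on $[x,y]$, and end the last move at $y$. Hence $M<\infty$. Closing a walk from $B/2$ to $y$ by a fixed return walk and applying Lemma 1(b) gives $M(y)>-\infty$.

Appending moves to a walk shows that $M$ is nondecreasing. It also shows that
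$$M(y)\le M(x)+c\tag{7}$$
for every path in $K_1$ from $x$ to $y$ with cost $c$.

*Return construction.* Take a path in $K_1$, possibly empty, from $x\in K_2$ to $y$, with list $W_0$. Let $W\supseteq W_0$ be a list with $S(W)>\Delta L(W)$. Continue the path using the unused types of $W$, as follows. At the current point $z$, use a miss with score $B$ if $z\le x$, and a hit with score $0$ if $z>x$. Stop when no type of the required kind remains.

Misses end at or below $x+h$ and hits end above $x-h$, so the path stays in $K_1$.

Suppose that it stops at $z\le x$. Then only hits are unused, and each contributes negatively to $S-\Delta L$. The whole path therefore has $S>\Delta L$, contradicting Lemma 1(c).

So it stops at some $z>x$. Only misses are unused, so the continuation costs at most $c(W)-c(W_0)$. Hence
$$M(x)\le M(z)\le M(y)+c(W)-c(W_0).$$
Together with (7), this gives
$$-c(W)\le M(y)-M(x)-c(W_0)\le0.\tag{8}$$

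*Part (a).* The total weights of lists form an additive semigroup with elements of both signs. If two elements of opposite signs have an irrational ratio, this semigroup is dense in $\mathbb R$. Otherwise it contains the negative of each element, so it is the group generated by the weights. Thus it equals $g\mathbb Z$ if $g>0$, and it is dense if $g=0$.

For each $\varepsilon>0$, we can therefore choose $W\supseteq W_0$ with $0<S(W)<g+\varepsilon$. Since $\Delta=0$, letting $\varepsilon\to0$ in (8) proves (3).

*Part (b).* Let $W_0=\{(p,e)\}$, and put
$$\beta=\alpha+\Delta,\qquad\Lambda=\frac{1+1/p}{\min\{\beta,1-\beta\}}.$$
Every real number that is at least $1$ is a finite sum of durations in $[1,2]$. Hence there is a list $W\supseteq W_0$ whose misses have total duration $\beta\Lambda+\varepsilon$ and whose hits have total duration $(1-\beta)\Lambda$. For this list,
$$S(W)-\Delta L(W)=(1-\beta)\varepsilon>0,\qquad c(W)=(1-\beta)\varepsilon+2\Delta(\Lambda+\varepsilon).$$
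Multiply (8) by $p$ and let $\varepsilon\to0$. The expression inside the absolute value in (4) then lies in $[\Delta-2\Delta p\Lambda,\ \Delta]$. Since $p\Lambda\le2/\min\{\beta,1-\beta\}$, inequality (4) follows. ∎

### C. Proof of Theorem 2

Under (b), the conditional mean of $M(r_{t+1})-M(r_t)$ given the past is $E_t-\alpha$. Telescoping, as in [4], gives (c) with $A=\max_IM-\min_IM$. Clearly (c) implies (a). It remains to prove that (a) implies (b), and to prove uniqueness.

Assume (a). Choose $p,q\in\mathcal P$ such that $\lambda=(1-\alpha)/p$ and $\kappa=\alpha/q$ have an irrational ratio. Such a pair is given in case (ii), and exists by uncountability in case (i). Write $u=F_p(\cdot,B)$ on $(-\infty,B)$ and $d=F_q(\cdot,0)$ on $[0,\infty)$.

We have $g=0$. By Theorem 1(a), every path in $K_1$ from $x\in K_2$ to $y$ satisfies
$$M(y)-M(x)=S.\tag{9}$$
Put $K=K_3$. Since $B>8h$, the interval $K$ contains $[B/2-h,B/2+h]$.

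**Step 1: $M$ is continuous on $K_2$.**

Fix $x\in K_2$ and a list $W$ with $0<S(W)<\varepsilon$. Applied to the empty path, the return construction gives a path in $K_1$ from $x$ to some $z>x$. This path has weight less than $\varepsilon$ and uses only the scores $0$ and $B$.

By (R1), the same scores and probabilities take some $x'<x$ in $K_2$ to a point $z'>x$, along a path in $K_1$ with the same types. By (9), $M(z')-M(x')<\varepsilon$. Since $M$ is monotone, it is continuous at $x$.

**Step 2: $M$ is strictly increasing on $K$.**

Suppose that $M\equiv v$ on a nonempty open interval $U\subseteq K$.

*Case (i).* Fix $y\in U$. For each $p'\in\mathcal P$, we have $F_{p'}(y-h,B)\le y<F_{p'}(y,B)$. So $F_{p'}(\cdot,B)$ maps some nonempty open subinterval of $K_2$ into $U$. By (9), $M\equiv v-(1-\alpha)/p'$ on that subinterval. This gives uncountably many disjoint open intervals, which is impossible.

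*Case (ii).* We use Denjoy's theorem in its piecewise smooth form [15, Ch. VI]:

> An orientation-preserving circle homeomorphism without periodic points is topologically conjugate to an irrational rotation if it is $C^2$, with positive derivative, on each of finitely many closed arcs covering the circle.

The set $M(K)$ is a nondegenerate interval, and a monotone function takes only countably many values more than once. We can thus choose $\theta\in K$ such that $|M(\theta)-v|<\min\{\lambda,\kappa\}$ and $M$ takes the value $M(\theta)+\lambda-\kappa$ at most once. By (9),
$$u(d(\theta))=d(u(\theta)),\qquad U\subset J:=[d(\theta),u(\theta)]\subset K_2.$$

Identify the endpoints of $J$. Consider the map equal to $u$ below $\theta$ and to $d$ from $\theta$ onward. By the displayed equality, it is an orientation-preserving circle homeomorphism, and it has the smoothness required above.

This map adds $\lambda$ to $M$ modulo $\lambda+\kappa$, so no value of $M$ recurs along an orbit. Hence it has no periodic point, and no orbit visits $U$ twice. This contradicts Denjoy's theorem.

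**Step 3: Steering.**

We claim that, for each nonempty open $U\subseteq K$, every point of $K$ can be led into $U$ by a path in $K$ whose length is bounded in terms of $U$.

The set $M(K)$ is a bounded open interval containing $[M(B/2)-\kappa,\ M(B/2)+\lambda]$. Choose $a$ such that $[a-\kappa,a+\lambda]$ lies in $M(K)$ and meets $M(U)$ in a set with nonempty interior. Apply $u$ when $M<a$, and apply $d$ otherwise.

By (9), the value of $M$ stays in $M(K)$. By monotonicity, the threshold then stays in $K$. After boundedly many steps, the value of $M$ enters $[a-\kappa,a+\lambda)$, where it evolves by an irrational rotation. Such a rotation enters any given interval within a bounded time, which proves the claim.

**Step 4: Identity (9) holds for paths that leave $K$ and return.**

Call a step *regular* unless it is a hit at threshold $0$, and call a path regular if all its steps are. A regular step from $x$ with score $s$ extends continuously to nearby thresholds $x'$. For a miss, keep the score. For a hit, use the score $\min\{s,x'\}$.

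Each regular path from $x$ therefore gives a continuous map $\varphi$ near $x$. The point $\varphi(x')$ is the endpoint of a regular path from $x'$ with the same types.

Let a regular path lead from $x\in K$ to $y\in K$, and suppose that $\delta=S-M(y)+M(x)>0$. On a small neighborhood $U\subseteq K$ of $x$,
$$\varphi(x')\in K,\qquad S-M(\varphi(x'))+M(x')>\delta/2.$$
Build an infinite path by alternating these excursions with the steering paths of Step 3, which satisfy (9). Each repetition has bounded length, and $M$ is bounded on $K$. Hence $\liminf_nS_n/L_n>0$, contradicting Lemma 1(a). The case $\delta<0$ is symmetric. So (9) holds for all regular paths with both endpoints in $K$.

**Step 5: Extension to all reachable thresholds.**

Keep $M$ on $K$, and redefine it elsewhere as follows. Starting below $K$, the iterates of $u$ eventually enter $K$, because $u(r)-r$ is continuous and positive and $K$ is longer than $h$. Set
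$$M(r)=M(u^n(r))-n\lambda\quad\text{when }u^n(r)\in K.$$
Starting above $K$, set $M(r)=M(d^n(r))+n\kappa$ in the same way.

By (9), these values do not depend on $n$, and the same formulas hold for $r\in K$. Since $K$ is open, a single $n$ works near any given point. Thus $M$ is continuous on $\mathbb R$.

Let $I^\circ$ be the set of endpoints of regular paths starting in $K$. Any such path can be led back into $K$ by $u$ or $d$. By Step 4, identity (9) therefore holds for every regular path starting in $K$, and hence for every regular step from $I^\circ$. We establish three properties of $I^\circ$.

*It is an interval.* Let $I_n$ be the set of points reached in at most $n$ regular steps, so that $I_0=K$. Suppose that $I_n$ is an interval. For each $e$, the pairs $(r,s)\in A_e$ that give regular steps from $I_n$ form a convex set. Its image under any $F_{p'}$ is an interval containing $F_{p'}(B/2,eB)\in K$. So $I_{n+1}$ is an interval, and so is $I^\circ=\bigcup_nI_n$.

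*It is open, and $M$ is strictly increasing on it.* Write $y\in I^\circ$ as $\varphi(x)$ with $x\in K$. Near $x$ we have $M\circ\varphi=M+S$, which is injective by Step 2. So $\varphi$ is injective there, and it maps an open interval onto an open neighborhood of $y$ in $I^\circ$. The function $M$ is injective on this neighborhood. A continuous, locally injective function on an interval is strictly monotone, and $M$ increases on $K$.

*It satisfies $[0,B]\subset I^\circ\subseteq[-h,B+h]$.* The second inclusion follows from (R2). By Lemma 1(a), no infinite path from $B/2$ consists only of misses or only of hits. So iterating $u$ from $B/2$ reaches $[B,\infty)$, and iterating $d$ reaches $(-\infty,0]$. All steps up to those times are regular, which gives the first inclusion.

Let $I$ be the closure of $I^\circ$. Since $I^\circ$ is open, the left endpoint of $I$ is negative and the right endpoint exceeds $B$. Every step from $I$ is thus a limit, within the same set $A_e$, of regular steps from $I^\circ$. By continuity, it ends in $I$ and satisfies (9). Also, $M$ remains strictly increasing on $I$. This proves (5).

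**Step 6: Uniqueness.**

The difference of two solutions of (5) is continuous on $[0,B]$ and is unchanged by steps within $[0,B]$. By Step 3, it is constant on $K$. Every point of $[0,B]$ is led into $K$ by $u$ or $d$ without leaving $[0,B]$. So the difference is constant on $[0,B]$. ∎

### D. Proof of Corollary 1

Take $M$ and $I$ from Theorem 2. Part (a) is immediate from (5). For the other parts, note that $V_e=\{(e-\alpha)/p:p\in\mathcal P\}$ is a nondegenerate interval.

*Part (b).* For $r\in[0,B)$ and $w\in V_1$, equation (5) gives $M(r+\gamma(r)w)=M(r)+w$. Thus $M$ is affine with slope $1/\gamma(r)$ on the interval $r+\gamma(r)V_1$. For nearby values of $r$, these intervals share interior points. So $\gamma$ is locally constant on $[0,B)$, and hence constant on $[0,B]$.

*Part (c).* Put $D(r)=M(r)-\Phi(r)/\eta$. Suppose that outcome $e$ is possible at $r\in I$. By (5),
$$M(N(z))-z/\eta=D(r)\quad\text{for all }z\in\Phi(r)+\eta V_e.$$
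The same overlap argument shows that $D$ is locally constant on $I\cap(-\infty,B)$ and on $I\cap(0,\infty)$. It is therefore constant on $I$. Since $N(z)\in I$, we obtain $\Phi(N(z))/\eta=M(N(z))-D=z/\eta$. ∎

### E. Proof of Proposition 1

Property (R1) is clear. Every weight has absolute value between $g$ and $1/p_{\min}$, and the last term of (6) has absolute value at most $\eta g/(4\pi)$. This gives (R2).

For $\chi\in[0,1]$, the map $x\mapsto x+\frac{\chi}{4\pi}\sin2\pi x$ is strictly increasing and fixes the integers. It therefore preserves $\lfloor x\rfloor$. Since the weights lie in $g\mathbb Z$, the staircase function $Q(r)=g\lfloor r/(\eta g)\rfloor$ satisfies
$$Q(F_p(r,s))=Q(r)+\frac{e-\alpha}{p}\quad\text{on }A_e.$$
The thresholds stay in $[-h,B+h]$, where $Q$ is bounded. Telescoping gives statement (c).

Finally, take $r\in(0,B)$ at which the sine in (6) is nonzero. Two different scores above $r$ give different updates, so (5) cannot hold. ∎

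## References

[1] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS*, 2021.

[2] A. N. Angelopoulos, E. Candès, and R. J. Tibshirani, "Conformal PID control for time series prediction," *NeurIPS*, 2023.

[3] M. Zhao, R. Simmons, H. Admoni, A. Ramdas, and A. Bajcsy, "Conformalized interactive imitation learning: Handling expert shift and intermittent feedback," *ICLR*, 2025.

[4] B. Wang, M. Zecchin, and O. Simeone, "Mirror online conformal prediction with intermittent feedback," arXiv:2503.10345, 2025.

[5] J. Wu, D. Hu, Y. Bao, S.-T. Xia, and C. Zou, "Error-quantified conformal inference for time series," *ICLR*, 2025.

[6] A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani, "Gradient equilibrium in online learning: Theory and applications," *J. Mach. Learn. Res.*, vol. 26, no. 305, 2025.

[7] R. Ramalingam, S. Kiyani, and A. Roth, "The relationship between no-regret learning and online conformal prediction," arXiv:2502.10947, 2025.

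[8] T. Liu, E. Dobriban, and F. Orabona, "Online conformal prediction via universal portfolio algorithms," arXiv:2602.03168, 2026.

[9] X. Qiao, Y. Lin, K. Ji, X. Wang, and T. Yao, "Counterfactual online conformal prediction under adaptive logging," arXiv:2609.30811, 2026.

[10] Y. Gui, R. F. Barber, and C. Ma, "The cost of enforcing long-run coverage: A phase transition in online conformal prediction," arXiv:2611.21542, 2026.

[11] A. Soleymani, G. Farina, and P. Jaillet, "Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader," arXiv:2609.09466, 2026.

[12] A. Navas, *Groups of Circle Diffeomorphisms*. University of Chicago Press, 2011.

[13] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, vol. 17, pp. 497–510, 1966.

[14] V. I. Arnold, "Small denominators I: Mappings of the circumference onto itself," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 25, pp. 21–86, 1961.

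[15] M. R. Herman, "Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations," *Publ. Math. IHÉS*, vol. 49, pp. 5–233, 1979.
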